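# SANDWICHED FUNCTIONS WITH NOWHERE DENSE GRADIENT RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korobkov proved that a $C^1$ function of two variables whose gradient range has empty interior has a ruled graph. We show that this fails in every dimension $n\ge 20$. In those dimensions, on a bounded open set, every smooth function whose Hessian has at least three positive and three negative eigenvalues up to the boundary is a uniform limit of $C^1$ functions whose gradient range is nowhere dense and whose graph contains no line segment.

**Key words.** Gradient range, sandwiched functions, ruled graph, developable hypersurface, degenerate Monge–Ampère equation, h-principle.

## 1. Introduction and Preliminaries

The duality inequalities of Borwein and Fitzpatrick [2], like the theorem of Clarke and Ledyaev [3] which they extend, say that bounds on the values of a function force its gradient range to meet certain convex sets. This raises two questions: how thin can the gradient range of a tightly sandwiched function be, and what must a function with thin gradient range look like?

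For compactly supported $C^1$ functions the range was studied in [1], and Hu [7] has recently shown that it is the closure of its interior unless the function vanishes. Without a boundary condition the range can be thin, and the known explanation is that the graph is ruled. For $C^2$ functions this is the theory of Hartman and Nirenberg [5]; see [8] for related results under Sobolev hypotheses. For $C^1$ functions of two variables Korobkov [9], extending work of Pogorelov [12], proved that if the gradient range has empty interior then every point lies on a segment along which the gradient is constant. He obtained a similar conclusion in any dimension when the range is one-dimensional [10]. The flexible very weak solutions of the planar Monge–Ampère equation in [11] do not escape this: when they are not ruled, their gradient ranges have interior.

We prove that in high dimensions this rigidity disappears.

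**Theorem 1.1.** *Let $n\ge20$ and let $\Omega\subset\mathbb R^n$ be bounded and open. Let $f$ be smooth near $\overline\Omega$, and suppose $D^2f$ has at least three positive and three negative eigenvalues at each point of $\overline\Omega$. For every $\epsilon>0$ there is $g\in C^1(\Omega)$, with $g$ and $\nabla g$ continuous on $\overline\Omega$, such that*

1. *$f-\epsilon\le g\le f+\epsilon$;*
2. *$\nabla g(\overline\Omega)$ is nowhere dense and lies within $\epsilon$ of $\operatorname{conv}\nabla f(\overline\Omega)$;*
3. *the graph of $g$ contains no line segment.*

Some hypothesis on $f$ is needed. If $D^2f$ is definite at a point of $\Omega$ and $g$ is uniformly close to $f$, then $g-\langle p,\cdot\rangle$ has a local extremum for an open set of $p$.

In section two we introduce *drained* functions. Each tangent hyperplane of such a function stays almost tangent to the graph along a continuum leaving $\overline\Omega$. In section three we remove one slope from the gradient range of a drained function. Sections four and five improve the tolerance in "almost tangent" without restoring that slope. Section six alternates the two operations and poses some questions.

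The iteration is in the spirit of convex integration, and pushing a critical point out along an arc is a classical device; see [4] for both. The cubic birth–death model and the logarithmic cutoff used below are also standard. The difficulty here is that each perturbation creates new tangent hyperplanes, which must be drained in their turn.

We finish this section with some conventions and two lemmas. Throughout, $n\ge20$, $C:=\overline\Omega$, and $g_q:=g-\langle q,\cdot\rangle$. Functions are smooth on $\mathbb R^n$ unless we say otherwise. A *disc* is a smoothly embedded closed ball of dimension six. A quadratic form is *saddle* if it has at least three positive and three negative eigenvalues.

By *general position* we mean the following consequence of transversality [6]. Given a disc $\Sigma$, a closed set $\Sigma_0\subset\Sigma$, and a finite union $X$ of discs and arcs, an arbitrarily small perturbation fixing $\Sigma_0$ to infinite order makes $\Sigma\setminus\Sigma_0$ disjoint from $X$.

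**Lemma 1.2.** *If a form is saddle on a subspace $V$, the six-dimensional planes in $V$ on which it is saddle form a nonempty connected open set. The set remains connected on removing the planes orthogonal to a given vector $u\not\perp V$.*

**Proof.** These planes are exactly the sums of a positive and a negative three-plane. The positive three-planes deform onto the three-planes of the positive eigenspace, and similarly for the negative ones. The planes removed have codimension six. QED

A pair $(F,\phi)$ of functions on a disc $\Delta$ is *regular* if $dF$ never vanishes and, whenever $\alpha\ge0$ and $(\alpha,\beta)\neq0$, the Hessian of $\alpha F+\beta\phi$ has at least three positive eigenvalues at each critical point.

**Lemma 1.3.** (a) *Regularity is open in $C^2$ and is unaffected by positive scaling of $\phi$.*

(b) *On a ball of $\mathbb R^6$, the pair is regular if $F$ is affine and nonconstant, and either $D^2\phi$ is everywhere saddle or $\phi$ is affine with $d\phi,dF$ independent.*

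(c) *For a regular pair, the component of $x$ in $\{\phi=\phi(x),\ F\ge F(x)\}$ meets $\partial\Delta$.*

**Proof.** Part (a) follows by compactness and (b) is immediate. For (c), let $z$ maximise $F$ on the component, and suppose $z\notin\partial\Delta$. If $d\phi(z)\ne0$, some $F-\mu\phi$ is critical at $z$, and its Hessian is positive on a vector tangent to the level set. If $d\phi(z)=0$, the Morse lemma gives curves in the level set leaving $z$ in every null direction, and $dF$ is positive on one of these. Either way $F$ can be increased, a contradiction. QED

Finally, fix a smooth nondecreasing $\theta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $w>0$ put $\theta_w(y):=\theta(\log|y|/\log w)$. This equals $1$ for $|y|\le w^2$ and $0$ for $|y|\ge w$, and
$$|y|\,|D\theta_w|+|y|^2|D^2\theta_w|\to0\quad\text{uniformly as }w\to0.\tag{1.1}$$

## 2. Drained Functions

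Fix $\eta>0$, an open set $\mathcal U\subset\mathbb R^n\times\mathbb R^n$, and a function $g$.

A *jet* $j$ at $x$ is the 2-jet of a six-dimensional submanifold through $x$. It is given by a tangent plane $\tau$ and a second fundamental form $\mathrm{II}$. The Hessian of $g_p$ on the submanifold is
$$H(j,p):=D^2g(x)|_\tau+\langle\nabla g(x)-p,\mathrm{II}\rangle .$$
We say $j$ *admits* a vector $v$ if $v\perp\tau$ and $H(j,\nabla g(x)+\lambda v)$ is saddle for $0\le\lambda\le1$.

A *state over $x$* is a triple $(j,p,q)$, with $p,q\in\mathbb R^n$, in which $j$ admits $p-\nabla g(x)$. It is *real* if $p=\nabla g(x)$ and *flat* if $\mathrm{II}=0$. One should think of $q$ as the slope of a hyperplane to be drained, and of $p$ as the gradient we intend to have at $x$.

A *ribbon* consists of a disc $\Sigma$, a normal field $A$ supported in its interior, a disc $\Delta\subset\Sigma$, a function $F$ on $\Delta$, and a compact convex set $Q$ of diameter less than $\eta$. We require:

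- **(R1)** At each $z\in\Sigma$ the jet $j_z$ of $\Sigma$ admits $A(z)$, and $(z,\nabla g(z)+\lambda A(z))\in\mathcal U$ for $0\le\lambda\le1$.
- **(R2)** $\Delta\times Q\subset\mathcal U$, the field $\nabla g+A$ maps $\Delta$ into $\operatorname{int}Q$, and $(F,g_q|_\Delta)$ is regular for every $q\in Q$.

A *cell* is a ribbon with $A=0$ and $\Sigma=\Delta$. For any ribbon put
$$D:=\{F>0\}\setminus\partial\Delta,\qquad E:=\{F\ge0\}\cap\partial\Delta .$$
The ribbon *serves* the states $(j_z,\nabla g(z)+A(z),q)$ with $z\in D$ and $q\in\operatorname{int}Q$. Its *successors* form a compact set, made up of:

- the *exit states* $(j_z,\nabla g(z)+A(z),q)$ with $z\in E$ and $q\in Q$;
- the *side states* $(j_z,p,p)$ with $z\in\operatorname{supp}A$ and $p\in[\nabla g(z),\nabla g(z)+A(z)]$, except those with $(z,p)\in D\times\operatorname{int}Q$.

States over points outside $C$ have *rank* $0$. A state has rank at most $k+1$ if it has rank at most $k$ or is served by a ribbon whose successors have rank at most $k$. The *real rank* of a real state is defined in the same way using only cells.

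We call $g$ *$(\eta,\mathcal U)$-drained* if over every $x\in C$ there is a state $(j,\nabla g(x),\nabla g(x))$ of finite real rank. This implies $(x,\nabla g(x))\in\mathcal U$ for $x\in C$. When $\mathcal U=\mathbb R^n\times W$ we say *$(\eta,W)$-drained*.

**Lemma 2.1.** (a) *Rank at most $k$ is an open condition on states, and real rank at most $k$ is an open condition on real states.*

(b) *A ribbon whose successors have rank at most $k$ keeps this property under a $C^2$-small change of $\Sigma$ and a uniformly small change of $A$, provided the support grows only within a fixed compact subset of $D$. The same holds for cells and real rank.*

(c) *For a drained function finitely many sets $Q$ suffice, and being drained is stable under changes which are $C^2$-small on a sufficiently large ball.*

(d) *Take an arc $\gamma$ and a compact set of real states of finite real rank over points off $\gamma$. These keep finite real rank for every function equal to $g$ outside a sufficiently small neighbourhood of $\gamma$.*

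**Proof.** Use induction on the rank. Conditions (R1) and (R2) are open, and the successors of a perturbed ribbon lie near the compact set of original successors. A state near one which is served is itself served after small changes of $\Sigma$ and $A$ near the base point, with the same $Q$. This proves (a) and (b). Allowing $g$ to vary and using compactness gives (c). For (d), move each cell off $\gamma$ by general position before passing to its successors. QED

In particular, on a compact set of states of finite rank the rank is bounded. We also use repeatedly that two submanifolds with the same jet at a point can be made to coincide near it by a $C^2$-small change of one of them.

**Lemma 2.2.** *If $x\in C$ and $(j,\nabla g(x),q)$ has finite real rank, then a continuum in a level set of $g_q$ joins $x$ to the complement of $C$. Each of its points lies in $D\cup E$ for a cell which has $q\in\operatorname{int}Q$ and successors of finite real rank.*

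**Proof.** Apply Lemma 1.3(c) and induct on the rank. QED

Our basic tool changes a state without moving its base point. If $j$ is a jet at $x$ admitting $v$, put
$$\mathcal S(j,v,v'):=\{(j,\ \nabla g(x)+\lambda v,\ \nabla g(x)+\lambda v''):0\le\lambda\le1,\ v''\in[v,v']\}.$$
We say that a set of states has finite rank if all its members do.

**Lemma 2.3.** *Let $x\in C$, $u:=v'-v$ and $|u|<\eta$.*

(a) *Suppose $j$ admits every vector of $[v,v']$, and let $m$ be the midpoint. If $\mathcal S(j,m,v)$ and $\mathcal S(j,m,v')$ have finite rank, so has $\mathcal S(j,v,v')$.*

(b) *Suppose $j_1,j_2$ admit $v$, and either $u=0$ or $u$ is orthogonal to neither tangent plane. If $\mathcal S(j_2,v,v')$ has finite rank, so has $\mathcal S(j_1,v,v')$. For $v=0$ this also holds for real rank.*

**Proof.** The jets allowed in (b) form a connected set: scale $\mathrm{II}$ to zero and apply Lemma 1.2 in $v^\perp$. So we may take $j_1,j_2$ as close as we wish to a given allowed jet $j_0$. In (a) put $j_0=j_1=j_2=j$, and in (b) put $m=v$.

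Take $x=0$, and represent $j_i$ by a polynomial $Y_i:\tau_0\to\tau_0^\perp$ of degree at most two. Let the cutoff $\chi$ vanish near $0$ and equal $1$ for $|\zeta|\ge1/2$. For small $\delta$, parametrise $\Sigma$ by
$$\delta\zeta+(1-\chi(\zeta))Y_1(\delta\zeta)+\chi(\zeta)Y_2(\delta\zeta),\qquad|\zeta|\le3,$$
and let $\Delta$ be the part $|\zeta|\le1$.

The vector $(1-\chi)v+\chi m$ is normal to $\Sigma$ up to $O(\delta)$. Let $A$ be its normal part, cut off to zero over $1\le|\zeta|\le2$. Let $Q_\lambda$ be the closed $M\delta$-neighbourhood of $\nabla g(0)+\lambda[v,v']$. For a large fixed $M$,
$$\nabla g+\lambda'A\in\operatorname{int}Q_\lambda\ \text{ on }\Delta\quad\text{whenever }|\lambda'-\lambda|\le\delta.\tag{2.1}$$

Write $q\in Q_\lambda$ as $\nabla g(0)+\lambda v''+\delta\xi$ with $|\xi|\le M$. In case (a), $\delta^{-2}g_q|_\Sigma$ equals
$$\tfrac12H(j,\nabla g(0)+\lambda v'')(\zeta,\zeta)-\langle\xi,\zeta\rangle$$
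up to a constant and a $C^2$-small error. In case (b) write $\lambda v''=\lambda v+\delta bu$ with $b\ge0$, taking $b=0$ if $u=0$. We then get
$$\tfrac12H(j_0,\nabla g(0)+\lambda v)(\zeta,\zeta)-\langle\xi+bu,\zeta\rangle,$$
with an error which is $C^2$-small relative to $1+b$.

Choose a nonconstant affine $F>0$ on $|\zeta|\le1$, with $dF$ independent of $u|_{\tau_0}$ when the latter is nonzero. After division by $1+b$ the displayed functions lie in a compact family covered by Lemma 1.3(b). Hence $(F,g_q|_\Delta)$ is regular. The same expansions with $b=0$ give the saddle condition in (R1). The hypotheses put $\{0\}\times(\nabla g(0)+\lambda[v,v'])$ in $\mathcal U$. Thus $(\Sigma,\lambda A,\Delta,F,Q_\lambda)$ is a ribbon for every $\lambda\in[0,1]$.

For small $\delta$, its successors over $|\zeta|\ge1$ are close to the families assumed to have finite rank. By (2.1), its other successors are served by the ribbons with parameter $\lambda'\le\lambda-\delta$. Induction on $\lambda$ in steps of $\delta$ shows that all states served by these ribbons have finite rank. They include $\mathcal S(j_1,v,v')$. If $v=0$ in (b), then $A=0$ and only cells are needed. QED

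**Lemma 2.4.** *Let $O$ be open, and let $Q\supset\nabla g(O)$ be open and convex with diameter less than $\eta$. Suppose each $x\in O$ has a jet $j$ such that $(j,\nabla g(x),q)$ is a state of finite rank for all $q\in Q$. Then every flat real state over $O$ with $q\in Q$ has finite rank. The same holds for real rank.*

**Proof.** Consider such a state over $x\in C$, with jet $j$ and plane $\tau$, and put $u=q-\nabla g(x)$. If $u=0$ or $u\not\perp\tau$, apply Lemma 2.3(b), after slightly perturbing the given jet.

Suppose $0\ne u\perp\tau$. By openness $\mathcal S(j,0,2^{-l}u)$ has finite rank for large $l$, so it suffices to pass from $u/2$ to $u$. Regard $H=D^2g(x)|_\tau$ as an isomorphism $\tau\to\tau^*$, and for large $M$ put
$$Z:=\{\xi:|\xi|\le M,\ |H^{-1}(\xi|_\tau)|\le3/2\}.$$
Take the flat disc of radius $\delta$ about $x$, a positive nonconstant affine $F$, and the convex hull of $\nabla g(x)+\delta Z$ and the closed ball of radius $\delta^2$ about $q$. These form a cell serving $\mathcal S(j,0,u)$.

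An exit slope has the form $q'=(1-t)(\nabla g(x)+\delta\xi)+tq+O(\delta^2)$ with $\xi\in Z$. For $t\le1/2$ the exit state is close to $\mathcal S(j,0,u/2)$. For $t\ge1/2$ and $|\zeta|=1$,
$$(q'-\nabla g(x+\delta\zeta))|_\tau=\delta\big((1-t)\xi|_\tau-H\zeta\big)+O(\delta^2)\ne0,$$
so the first case applies. QED

**Lemma 2.5.** *Let $D^2g$ be saddle on a compact set $K$. Let $Q\supset\nabla g(K)$ be open and convex, with diameter less than $\eta$ and $K\times Q\subset\mathcal U$. Call a point* clear *if all flat real states over it with $q\in Q$ have finite real rank. Let $L\ne0$ be linear and $c\in\mathbb R$. If all points near $\partial K\cap\{L>c\}$ are clear, so are all points of $K\cap\{L>c\}$.*

**Proof.** Otherwise let $x$ maximise $L$ on the closure of the exceptional points. Then $x\in\operatorname{int}K$. Take a flat disc of small radius $\delta$ about $x$ on which $D^2g$ is saddle and $L$ is nonconstant. For small $\kappa>0$,
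$$F(z):=L(z-x)+\kappa(\delta^2/2-|z-x|^2)$$
forms a regular pair with every $g_q$, $q\in\overline Q$.

On $E$ we have $L>L(x)$, so the exit points are clear. The same is true of small translates of the disc. Using compact convex sets exhausting $Q$, and then Lemma 2.4, we find that a neighbourhood of $x$ is clear. This is a contradiction. QED

**Corollary 2.6.** *If $D^2f$ is saddle on $C$ and $W\supset\nabla f(C)$ is open and convex with diameter less than $\eta$, then $f$ is $(\eta,W)$-drained.*

**Proof.** Take for $K$ a small compact neighbourhood of $C$, and $c<\min_KL$. QED

## 3. Omitting a Slope

We must push a critical point along a curved arc while keeping the Hessian saddle. This is done with a perturbation whose depth decays exponentially along the arc.

Let $3\le k\le n/2$. Write $z=(z^+,z^-)\in\mathbb R^{n-k-1}\times\mathbb R^{k-1}$, and let $z_1,z_2,\dots$ be the coordinates of $z^+$. There are at least nine of them. Put
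$$P(z):=|z^+|^2-|z^-|^2,\qquad b(z):=z_1^2+z_2^2+z_3^2-z_4^2-z_5^2-z_6^2 .$$

**Lemma 3.1.** *For $\epsilon>0$ there are $R\ge1$ and a smooth function $\Phi(s,z,t)$ without critical points such that:*

(a) *$\Phi=st+P$ outside $\{s\ge-R,\ |z|\le R,\ |t|\le R\}$;*

(b) *for $s\ge R$, $\Phi=e^{-s}\Psi(z,e^s(st+P))$, where $\Psi(z,X)-X$ has compact support and $-\epsilon\le\Psi_X\le1+\epsilon$;*

(c) *wherever $\Phi_t=0$, the form $D^2\Phi+\nu D^2b$ is saddle for all $\nu\in\mathbb R$.*

**Proof.** *Step 1: a cubic.* We choose a large $M$, then a large $K$, and last a small $\epsilon_1$. Put $c(s)=4-s+e^{-s}$ and take smooth functions of one variable as follows.

- $G$ is convex and increasing, with $G(x)=e^x$ for $x\le-1$ and $G(x)=x$ for $x\ge2$.
- $\alpha>0$ is log-concave, equals $1$ for $s\le2$, and is a multiple of $e^{-s}$ for $s\ge3$.
- $\vartheta$ increases from $0$ on $s\le-2$ to $1$ on $s\ge-1$.
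- $\kappa$ is convex and equals $\max(-Ks,0)$ for $|s|\ge1$.
- $\varrho$ equals $\kappa+Ks$ for $s\le2$, is positive for $s\ge2$, and equals $e^{-2s/3}$ for $s\ge3$.
- $\tilde c$ equals $c$ for $s\le2$ and vanishes for $s\ge3$.

Take compactly supported radial cutoffs $\chi_1,\chi_2,\chi_3$ in $z$, each equal to $1$ exactly on a ball containing the unit ball. Require $\chi_i=1$ near $\operatorname{supp}\chi_{i+1}$ and $|D^l\chi_i|\le\epsilon_1(1+|z|)^{-l}$ for $l=1,2$. Define
$$N(s,z,Y):=Y^3-3\beta Y+h,$$
$$\beta:=\kappa-(1-\chi_2)\varrho+M\chi_3\vartheta e^{-2s/3},\qquad h:=\alpha|z^+|^2-G(|z^-|^2+c)+(1-\chi_1\vartheta)\tilde c .$$
For $s\le2$ we have $h=P-\chi_1\vartheta c$. In that range $N$ equals $N_0:=Y^3+3KsY+P$ if $s\le-2$ or $\chi_1=0$.

We claim that on the *fold* $\{N_Y=0\}=\{Y^2=\beta\}$ there is no critical point and $D^2N+\nu D^2b$ is always saddle. This is clear for $s\le-2$, so let $s\ge-2$ and write $\lambda=e^{-s}$. On the fold, $|Y|=O(\lambda^{1/3})$.

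*Step 2: no critical points.* The terms of $D_zN$ containing derivatives of the cutoffs are $O(\epsilon_1\lambda)$ and vanish for $|z|\le1$. The remaining part has norm at least a positive multiple of $\lambda|z|$. So a critical point has $z=0$.

There the values of $N$ on the fold are $h\pm2\beta^{3/2}$. For $s\le-1$ their $s$-derivatives are nonzero because $K$ is large. For $s\ge-1$ we have $h_s=O(\lambda)$, independently of $M$ and $K$, while $(2\beta^{3/2})_s\le-2M^{3/2}\lambda$. So again the derivatives are nonzero.

*Step 3: the Hessian.* Suppose first that $s\le-1$ or $z\notin\operatorname{supp}\chi_2$. On the fold this forces $s\le0$. Then $N_{sY}=3K+O(1)$, while $N_{ss}$ and $N_{YY}$ are $O(\sqrt K)$. Thus the $(s,Y)$ block is indefinite. For small $\epsilon_1$, $D^2N$ is therefore saddle on $\{dz_1=\dots=dz_6=0\}$, where $D^2b$ vanishes.

In the remaining case $\chi_1=\vartheta=1$, and $0\le\beta_{ss}=O(\lambda^{2/3})$ on the fold. The directions $z_7,z_8,z_9$ give a positive three-plane. To find a negative one, denote a tangent vector by $(\dot s,\dot z,\dot Y)$ and put $\mathcal L=G(|z^-|^2+c)$. Then
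$$D^2\mathcal L=G'\,(2|\dot z^-|^2+\lambda\dot s^2)+G''\,(2\langle z^-,\dot z^-\rangle+c'\dot s)^2\ \ge\ c_0\lambda(\dot s^2+|\dot z^-|^2)\tag{3.1}$$
for a constant $c_0>0$. Indeed, if the argument of $G$ is at least $-1$, then $G'\ge1/e$. Otherwise $G'=G''\ge\lambda e^{|z^-|^2}$, and we use $|c'|\ge1$.

Fix a small $\delta>0$ before choosing $\epsilon_1$, and a large constant $c_1$. There are three possibilities.

- If $Y\le-\delta\lambda^{1/3}$, the form is negative definite in the variables $(Y,z^-)$.
- If $|\nu|\ge\alpha+c_1\epsilon_1\lambda(1+|z|)^{-2}$, it is negative definite in the three coordinates on which $\nu b$ is negative.
- Otherwise, restrict to the $k$-plane $\dot Y=0$, $\dot z^+=-(\alpha'/2\alpha)z^+\dot s$.

On this last plane, $\alpha|z^+|^2+\nu b$ contributes at most
$$\Big(\alpha''-\frac{\alpha'^2}{\alpha}+(|\nu|-\alpha)\frac{\alpha'^2}{2\alpha^2}\Big)|z^+|^2\dot s^2\le O(\epsilon_1\lambda)\dot s^2,$$
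by log-concavity. The term $-3\beta Y$ contributes at most $O((\delta+\epsilon_1)\lambda)(\dot s^2+|\dot z^-|^2)$. By (3.1) the total is negative definite. This proves the claim.

*Step 4: gluing.* Choose $R_1$ with $\operatorname{supp}\chi_1\subset\{|z|<R_1\}$. On $|z|\le R_1+1$ we may cut off the term $e^{-s}$ in $c$ for very large $s$ without affecting the claim. Then $N=e^{-s}N_\infty(z,e^{s/3}Y)$ for large $s$, with $N_\infty$ independent of $s$.

Put $Y=t/3K$ and $\Phi_0=st+P+\chi_0(s,z)\pi(t)$. Here $\pi$ has compact support, equals $Y^3$ on a long interval, and satisfies $\pi'>-1/2$. The compactly supported cutoff $\chi_0$ equals $1$ on a large ball and varies very slowly. Then $\Phi_0$ is critical only at $0$, satisfies (c), and has positive $t$-derivative for $s\ge1$.

For $s\le2$ define $\Phi=\Phi_0+\chi(Y/Y_0)(N-N_0)$, where $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. We take $Y_0$ large and $\pi=Y^3$ for $|Y|\le2Y_0$. The term $3Y^2$ then prevents any fold in the transition zone. For $1\le s\le2$ we thus have
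$$\Phi=N(s,z,Y(s,z,t)),$$
where $t\mapsto Y(s,z,t)$ is an increasing diffeomorphism.

Continue $\Phi$ in this form for $s\ge2$, requiring $\Phi=\Phi_0$ for large $|t|$ and for $|z|\ge R_1+1$. Such diffeomorphisms exist locally in $(s,z)$, and a partition of unity combines them. For large $s$ take $Y=e^{-s/3}Y_\infty(z,e^s(st+P))$, which gives the form in (b).

To obtain the bounds on $\Psi_X$, precompose with a compactly supported diffeomorphism in $X$ whose slope is at most $1+\epsilon$, and is very small over the support of $\Psi-X$. Changes of the last variable preserve both (c) and the absence of critical points. QED

**Lemma 3.2.** *Let $\gamma$ be a smooth embedded arc in a level set of $\phi$, with $D^2\phi$ saddle along it. Suppose its initial point is the only critical point on it and is nondegenerate, and that $\gamma$ begins as a straight segment in a Morse chart. Let $\epsilon>0$, and let $V'$ be a neighbourhood of the final point.*

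*There are an arbitrarily small neighbourhood $V$ of $\gamma$ and a function $\phi'$, with $\phi'-\phi$ supported in $V$ and $|\phi'-\phi|<\epsilon$, such that on $V\setminus V'$*
$$\nabla\phi'\ne0,\qquad D^2\phi'\text{ is saddle},\qquad\operatorname{dist}(\nabla\phi',[0,\nabla\phi])<\epsilon .$$

**Proof.** Changing sign if necessary, assume the index is $k\le n/2$. Assume also that $\phi=0$ on $\gamma$. Near the initial point we have coordinates in which $\phi=sy+P(z)$ and $\gamma$ is the positive $s$-axis.

We extend these along $\gamma$ so that $D^2\phi$ is saddle on $\{dz_1=\dots=dz_6=0\}$. By Lemma 1.2, choose a field of saddle six-planes along $\gamma$ not containing $\gamma'$, initially inside this kernel. Extend $dz_1,\dots,dz_6$ so that they annihilate these planes and $\gamma'$, and are independent modulo $d\phi$. Complete them to coordinates $(s,z,\phi)$ with $z=0$ on $\gamma$, and put $y=(\phi-P)/s$.

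Take $\Phi$ from Lemma 3.1, then a large $B$, then a small $r$. Put $(S,Y,Z)=(s,y,z)/r$ and
$$a(S):=B(1+S^2/B^4)^{-1/2},\qquad T:=Y+a(S)\tilde b(Z),$$
where $\tilde b$ is a compactly supported function of $Z_1,\dots,Z_6$ equal to $b$ near $\{|Z|\le R\}$. Define
$$\phi_1:=r^2(ST+P(Z))=\phi+r^2Sa\tilde b,\qquad\phi_2:=r^2\Phi(S,Z,T),\qquad\phi':=\phi+\Theta(\phi_2-\phi).$$
Here $\Theta$ is a fixed cutoff, equal to $1$ near $\gamma$ and supported in a thin neighbourhood $V$.

Clearly $\phi'-\phi=O(r^2)$. For small $r$, outside $V'$, the support of $\phi_2-\phi_1$ in $V$ lies where $\Theta=1$. There are no critical points where $\Theta=1$, because $\Phi$ has none. Elsewhere in $V\setminus V'$ we have $\nabla\phi'=\nabla\phi+O(r)\ne0$. Where $\Theta=1$ and $S\ge R$ we have $\nabla\phi'=\Psi_X\nabla\phi+O(r)$, and for $S\le R$ the gradient changes by $O(r)$. This gives the gradient estimate.

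It remains to check the Hessian. Off the support of $\phi_2-\phi_1$, its change on $\{dz_1=\dots=dz_6=0\}$ is $O(1/B)+o(1)$, since $(Sa)''=O(1/B)$. Here and below $o(1)$ refers to $r\to0$ with $B$ fixed. So the Hessian is saddle there.

On that support, $D^2(ab)=a(D^2b+O(B^{-2}))$. For $S\le R$, in the variables $(\dot S,\dot Z,\dot T)$, the Euclidean Hessian is therefore
$$D^2\Phi+\Phi_t\,a\,(D^2b+O(B^{-2}))+o(1),\qquad a\ge B/2.\tag{3.2}$$

For $S\ge R$ put $X=e^S(ST+P)$, which is bounded on the support, and use the variables $(\dot S,\dot Z,\dot X)$. For a unit vector in these variables, $\dot T=O(1)$ and $\dot Y=O(1+a)$. Also $\nabla\phi_1=O(rS(1+a))$. Allowing for the curvature of the chart, the Euclidean Hessian of $\phi_1$ is
$$2\dot S\dot T+D^2P+S\,D^2(ab)+O(rS(1+a)^3)=Sa\,(D^2b+O(1/B)+o(1)).$$
Here we used $Sa\ge B/2$, and $r/a=O(B^{-3})+o(1)$, which holds because $S=O(1/r)$. Thus $e^S$ times the Hessian of $\phi_2$ is
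$$J(Z,X)+\Psi_X\,e^SSa\,(D^2b+O(1/B)+o(1))+o(1).\tag{3.3}$$
The form $J$ is continuous, independent of $S$, and represents $e^SD^2\Phi$ where $\Psi_X=0$.

Suppose (3.2) or (3.3) failed to be saddle along a sequence with $B\to\infty$ and $r$ correspondingly small. Let $\nu$ be the coefficient of $D^2b$, and pass to a subsequence. If $|\nu|\to\infty$, the forms divided by $|\nu|$ tend to $\pm D^2b$, which is saddle. If $\nu$ is bounded, then $\Phi_t$ or $\Psi_X$ tends to zero, and the limit is saddle by Lemma 3.1(c). Both are contradictions. QED

**Theorem 3.3.** *Let $g$ be $(\eta,W)$-drained. For every $\bar p$ in a dense subset of $\mathbb R^n$, $g$ is a uniform limit of $(\eta,W)$-drained functions $g'$ with $\bar p\notin\nabla g'(C)$ and $|\nabla g'-\nabla g|<\eta$ on $C$.*

**Proof.** For a dense set of $\bar p$, the function $\phi=g_{\bar p}$ has finitely many critical points near $C$, all nondegenerate and with distinct values. This follows from Sard's theorem and the fact that the value at a critical point $x_i(p)$ has gradient $-x_i(p)$ in $p$. We remove the critical points in $C$ one at a time. The changes take place near distinct levels of $\phi$, so their supports can be kept disjoint.

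Let $x_0\in C$ be critical. Let $O$ be the set of points $x$ with the following property: there are a jet $j$ and a compact convex $Q_x\subset W$ of diameter less than $\eta$, with $\nabla g(x),\bar p\in\operatorname{int}Q_x$, such that $(j,\nabla g(x),q)$ is a state of finite real rank for all $q\in Q_x$. This set is open, and $D^2g$ is saddle on it.

By Lemma 2.2, the level set of $\phi$ joins $x_0$ to the complement of $C$ within $O$. Near $C$ this level set is smooth except at $x_0$, where it is a cone with connected link. So $O$ contains an arc $\gamma$ as in Lemma 3.2, ending outside $C$. Perturbing the Morse chart and the arc, we may assume $\gamma$ has nowhere zero curvature.

Each $x\in\gamma\cap C$ is then a strict local maximum on $\gamma$ of a linear function $L$. Choose a small closed ball $K$ about $x$, and $c<L(x)$, so that $\partial K\cap\{L\ge c\}$ misses $\gamma$. We may assume that $K$ misses the final point, and that the property defining $O$ holds near $K$ with the same $Q_x$ and a continuous field of jets. Finitely many of the sets $\operatorname{int}K\cap\{L>c\}$ cover $\gamma\cap C$.

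By Lemma 2.1(d), a change of $g$ sufficiently close to $\gamma$ preserves finite real rank for these states near each $\partial K\cap\{L\ge c\}$. It also preserves a state $(j,\nabla g,\nabla g)$ of finite real rank over every point of $C$ outside the covering sets.

Make such a change by Lemma 3.2, with $V'$ missing $C$ and the balls, and with $\epsilon$ so small that $\nabla g'(K)\subset\operatorname{int}Q_x$. Since $D^2g'$ is saddle on each $K$, Lemmas 2.4 and 2.5 supply the required states over the covering sets. The gradient bound holds because $\nabla g$ and $\nabla g'$ both lie in $Q_x$ on $K$. QED

## 4. Realising Ribbons

We now show that the gradient $\nabla g+A$ of a ribbon can be made an actual gradient.

Take finitely many ribbons with disjoint discs $\Sigma_i$ and fields $A_i$, and put $S:=\bigcup\operatorname{supp}A_i$. Use tubular coordinates $(z,y)$ about $\Sigma_i$, given by an orthonormal normal frame, and define
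$$\psi_w:=\theta_w(y)\langle A_i(z),y\rangle,\qquad g^w:=g+\psi_w .$$
On $\Sigma_i$ we have $g^w=g$ and $\nabla g^w=\nabla g+A_i$. By (1.1),
$$\nabla g^w=\nabla g+\theta_wA_i+o(1)\quad\text{uniformly as }w\to0.\tag{4.1}$$
The restriction of $\psi_w$ to a graph $y=Y(z)$ vanishes where $|Y|\ge w$. Elsewhere, it and its first two derivatives are bounded by a constant times
$$|Y|+|DY|+|D^2Y|+\frac{|DY|^2}{|Y|+w^2}.\tag{4.2}$$

Let states $\sigma_w$ for $g^w$, over points $x_w$, converge along a sequence $w\to0$ to a state $\sigma=(j,p,q)$ for $g$ over $x$. Call the convergence *tame* if $x\notin S$, or if $x\in S\cap\Sigma_i$ and the following hold:

- $j$ is the jet of $\Sigma_i$ at $x$;
- the jets of $\sigma_w$, written as graphs, satisfy $|DY|^2=o(|Y|+w^2)$;
- the distance from $\nabla g^w(x_w)$ to $[\nabla g(x),p]$ tends to zero.

**Lemma 4.1.** *If $\sigma_w\to\sigma$ tamely and $\sigma$ has rank at most $k$ for $g$, then $\sigma_w$ has rank at most $k$ for $g^w$ when $w$ is small.*

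**Proof.** We induct on $k$, the case $x\notin C$ being trivial. It suffices to argue along a subsequence. Let a ribbon $(\Sigma,A,\Delta,F,Q)$ serve $\sigma$ and have successors of rank less than $k$.

If $x\notin S$, move $\Sigma$ off $S$ by general position and adjust it near $x$ to serve $\sigma_w$. Any sequence of successors has a subsequence converging tamely to a successor of the limiting ribbon. The inductive hypothesis then applies.

Let $x\in S$. Use coordinates on $\Sigma_i$ centred at $x$, and write $x_w=(z_w,y_w)$. We may assume $\langle y_w,e\rangle\ge|y_w|/2$ for a fixed unit vector $e$. By a $C^2$-small change, make $\Sigma$ the graph $y=|z|^4e$ near $x$, and disjoint from $S$ except at $x$.

Put $\ell^2=|y_w|+w^2$, and let $T_w$ consist of the linear and quadratic Taylor terms of the jet of $\sigma_w$. Define $\Sigma_w$ near $x$ as the graph of
$$Y_w(z):=y_w+|z-z_w|^4e+\chi((z-z_w)/\ell)\,T_w(z-z_w),$$
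where $\chi$ is a compactly supported cutoff equal to $1$ near $0$. Join it to $\Sigma$ by a fixed cutoff.

By tameness the last term and its first two derivatives are $o(\ell^2)$, $o(\ell)$ and $o(1)$. Hence $\Sigma_w\to\Sigma$ in $C^2$, and
$$|Y_w|+w^2\ge c(\ell^2+|z-z_w|^4),\qquad|DY_w|^2\le o(\ell^2)+O(|z-z_w|^6).\tag{4.3}$$
The part of $\Sigma_w$ affected by $\psi_w$ shrinks to $x$. By (4.2) and (4.3), $\psi_w|_{\Sigma_w}\to0$ in $C^2$. By (1.1) and (4.3), $\theta_w(Y_w)\le\theta_w(y_w)+o(1)$. So on that part $\nabla g^w$ lies within $o(1)$ of $[\nabla g(x),p]$.

Let $A_w$ be the normal part of $A-\nabla\psi_w$ on $\Sigma_w$, with a small correction near $x$ to match $\sigma_w$. Then $\nabla g^w+A_w\to\nabla g+A$ uniformly. The segments $[\nabla g^w,\nabla g^w+A_w]$ lie within $o(1)$ of $[\nabla g,\nabla g+A]$. Since $g^w|_{\Sigma_w}\to g|_\Sigma$ in $C^2$, we obtain a ribbon for $g^w$ serving $\sigma_w$.

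Again any sequence of its successors subconverges to a successor of the limiting ribbon. If the limit lies over $x$, it is a side state $(j,p',p')$, and the second condition for tameness follows from (4.3). A limit $p''$ of the gradients at the base points satisfies $p''\in[\nabla g(x),p]$ and $p'\in[p'',p]$. Hence $p''\in[\nabla g(x),p']$, which is the third condition. The induction is complete. QED

**Theorem 4.2.** *If over every $x\in C$ there is a state $(j,\nabla g(x),\nabla g(x))$ of finite rank, then $g$ is a uniform limit of $(\eta,\mathcal U)$-drained functions.*

**Proof.** Say that a real state has *type* $(0,k)$ if it has rank at most $k$. It has type $(r+1,k)$ if it has type $(r,k)$ or is served by a cell whose successors have type $(r,k)$. These conditions are open, and type $(r,0)$ means real rank at most $r$. By compactness the states in the hypothesis may be taken of a common type $(0,k)$. So it suffices to pass from type $(r,k+1)$ for $g$ to type $(r+1,k)$ for some $g^w$.

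*Claim.* Each real state $\sigma$ of type $(r,k+1)$ has a neighbourhood $\mathcal N$ and finitely many associated ribbons, with successors of rank at most $k$, for which the following holds. Suppose $g^w$ is built from a disjoint family containing sufficiently small translates of these ribbons. Then each state of $\mathcal N$ over a point off $S$ has a neighbourhood of type $(r+1,k)$ for $g^w$, for all small $w$.

States outside $C$ need no ribbon. For $r=0$, take a ribbon serving $\sigma$. Its field vanishes at the base point, so we may make it vanish nearby. After translation, its disc $\Delta$ carries a cell for $g^w$, whose exit states have rank at most $k$ by Lemma 4.1 and compactness. Nearby real states are served by deforming $\Delta$ where the field vanishes. If the base point is off $S$, general position keeps the deformed part off $S$.

For the inductive step, cover the successors of a cell serving $\sigma$ by finitely many neighbourhoods already obtained. Each nearby state over a point off $S$ is served by a perturbed cell which misses $S$ and has its successors in those neighbourhoods. Compactness of the successors proves the claim.

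Now cover $C$ by finitely many open sets over which the required states lie in such neighbourhoods $\mathcal N$. Translate the associated ribbons to be disjoint, and form $g^w$. Suppose that along a sequence $w\to0$ there are points $x_w\in C$ with no state of the required type, and let $x_w\to x$. The claim forces $x\in S$.

Write $x_w=(z_w,y_w)$ near $\Sigma_i$, and assume $\theta_w(y_w)\to\lambda$. Put $p=\nabla g(x)+\lambda A_i(x)$, and let $j_w$ be the jet of $\{y=y_w\}$ at $x_w$. By (4.1), (4.2) and (R1), the triples $(j_w,\nabla g^w(x_w),\nabla g^w(x_w))$ are states converging tamely to $(j_x,p,p)$. If the latter is a side state, Lemma 4.1 gives a contradiction.

Otherwise $(x,p)\in D\times\operatorname{int}Q$ for this ribbon. Take the graph $y=\chi(z)^3y_w$ over $\Delta$, where the cutoff $\chi$ equals $1$ near $x$ and has small support in $D$. By (4.1) and convexity, $\nabla g^w\in\operatorname{int}Q$ on this graph. By (4.2) it carries a cell for $g^w$, whose exit states have rank at most $k$ by Lemma 4.1. This is again a contradiction. QED

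## 5. Refinement

Call $x$ *rich* if $D^2g(x)$ has at least five eigenvalues of each sign. Call a pair $(x,\nabla g(x)+v)$ *good* if $x\notin C$, or if $x$ is rich and $\mathcal S(j,v,v)$ has finite rank for a jet $j$ admitting $v$. By Lemma 2.3(b), the choice of $j$ does not matter.

**Lemma 5.1.** (a) *The good pairs form an open set.*

(b) *Let $(j,p,q)$ be a state over $x$ with $|p-q|<\eta$, and let $(x,q')$ be good for all $q'\in[p,q]$. If $q-p\perp\tau$, assume also that $j$ admits each $q'-\nabla g(x)$. Then the state has finite rank.*

**Proof.** We may assume $x\in C$.

(a) Let $(x_i,v_i)\to(x,v)$. Along a subsequence, the $v_i$ are multiples of unit vectors converging to some $e$. A flat jet at $x$ with a saddle plane in $e^\perp$ is a limit of jets at $x_i$ admitting $v_i$. Apply Lemma 2.1(a).

(b) Put $v=p-\nabla g(x)$ and $v'=q-\nabla g(x)$. Suppose $q-p\perp\tau$. By openness, $\mathcal S(j,v_1,v_2)$ has finite rank for sufficiently close $v_1,v_2\in[v,v']$. Repeated use of Lemma 2.3(a) removes the restriction that they be close.

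In general, richness gives a flat jet $j'$ with a saddle plane orthogonal to both $v$ and $v'$. By the first case $\mathcal S(j',v,v')$ has finite rank. Perturb its plane within $v^\perp$ so that it is not orthogonal to $q-p$, and apply Lemma 2.3(b). QED

The next lemma is a maximum principle for pairs which are not good.

**Lemma 5.2.** *Let $x_0\in C$ be rich, $v=q_0-\nabla g(x_0)$, and $I=\{x_0\}\times[\nabla g(x_0),q_0]\subset\mathcal U$. Let $\rho$ be Lipschitz near $I$ and satisfy there, for some $\epsilon>0$,*
$$\rho\big(x,\nabla g(x)+\lambda(q-\nabla g(x))\big)\ge\rho(x,q)+\epsilon(1-\lambda)|q-\nabla g(x)|^2\qquad(0\le\lambda\le1).\tag{5.1}$$
*Suppose every pair near $I$ with $\rho>\rho_*:=\rho(x_0,q_0)$ is good. Then $(x_0,q_0)$ is good in either of the following cases.*

(a) *$v=0$, $\rho$ is smooth near $(x_0,q_0)$, and at that point $D_x\rho\ne0$ and $D_q\rho=0$.*

(b) *$v\ne0$, and on the level hypersurface $\Gamma$ of $g_{q_0}$ through $x_0$ the function $\rho(\cdot,q_0)$ has a smooth local minorant, exact at $x_0$, whose differential at $x_0$ is nonzero or whose Hessian there has a positive eigenvalue.*

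**Proof.** By (5.1) the other pairs in $I$ are good. So it suffices to find one state $(j,q_0,q_0)$ of finite rank. On the unit ball of $\mathbb R^6$ we use
$$F(\zeta):=\zeta_1+\kappa/2-\kappa|\zeta|^2$$
with $\kappa>0$ small. It is positive for $|\zeta|\le\kappa/4$, and $\zeta_1\ge\kappa/2$ on $E$.

(a) Choose a saddle plane on which $D_x\rho\ne0$, with linear coordinates whose first member is $D_x\rho$. Take the flat disc $x_0+\delta\zeta$, $|\zeta|\le1$, and let $Q$ be the ball of radius $M\delta$ about $q_0$. For large $M$, then small $\kappa$, then small $\delta$, this is a cell. On $E\times Q$ we have $\rho\ge\rho_*+\kappa\delta/2-O(\delta^2)>\rho_*$. Lemma 5.1(b) applies to the exit states.

(b) There are $l\in\{1,2\}$ and positive constants $c,c'$ such that, near $x_0$ on $\Gamma$,
$$\rho(x,q_0)\ge\rho_*-c'|x-x_0|^l,$$
and $\rho(x,q_0)\ge\rho_*+c|x-x_0|^l$ over an open cone in $v^\perp$.

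Choose $e_1$ in this cone, not null for $D^2g(x_0)$. By richness, extend it to a $D^2g(x_0)$-orthogonal basis $e_1,\dots,e_6$ of a saddle plane in $v^\perp$. Let $h(\zeta)=\frac12\sum\pm\zeta_i^2$, with the signs of $D^2g(x_0)(e_i,e_i)$. Fix $\kappa$ so that $(F,h-\sum\xi_i\zeta_i)$ is regular whenever all $|\xi_i|\le2$. Shorten $e_2,\dots,e_6$ so that $\sum\zeta_ie_i$ lies in the cone for $\zeta\in E$.

Put $\sigma=\delta^{l-1/2}$. By the implicit function theorem we can define $\Sigma$ by
$$x(\zeta)=x_0+\delta\sum\zeta_ie_i+r(\zeta)v,\qquad g_{q_0}(x(\zeta))-g_{q_0}(x_0)=\sigma\delta^2h(\zeta),\qquad|\zeta|\le3,$$
where $r$ and its derivatives are $O(\delta^2)$. This disc lies within $o(\delta^l)$ of $\Gamma$. Let $\Delta$ be the part $|\zeta|\le1$.

The tangential part of $q_0-\nabla g$ is $O(\sigma\delta)=o(\delta^l)$, and its normal part $\mathbf n$ equals $v+O(\delta)$. In the basis $e_i$,
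$$H(j_x,\nabla g+\lambda\mathbf n)=(1-\lambda)(D^2g(x_0)+o(1))+\lambda\sigma(D^2h+o(1)).$$
The two forms have common positive and negative three-planes, so $j_x$ admits $\mathbf n$.

Put $A=(1-M\delta^l\chi)\mathbf n$, where $\chi=0$ near $0$ and $\chi=1$ for $|\zeta|\ge\kappa/4$. Cut $A$ off to zero over $1\le|\zeta|\le2$. Let
$$Q:=\{q_0-tv+\xi:\ 0\le t\le M\delta^l,\ |\xi|\le M'\sigma\delta,\ |\langle\xi,e_i\rangle|\le2\sigma\delta\text{ for all }i\}.$$
For large fixed $M'$ we have $\nabla g+A\in\operatorname{int}Q$ on $\Delta$. For $q\in Q$, the function $(\sigma\delta^2)^{-1}g_q|_\Delta$ equals $h-\sum\xi_i\zeta_i$ with $|\xi_i|\le2$, up to a constant and a $C^2$-error $O(\delta^{1/2})$. So we have a ribbon serving $(j_{x_0},q_0,q_0)$.

By the choice of cone and (5.1), $\rho>\rho_*$ on $E\times Q$. The forms $H(j_x,q)$ for $q\in Q$ equal $\sigma(D^2h+o(1))$. Hence Lemma 5.1(b) applies to all exit states.

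Every side state has $p=\nabla g+\lambda\mathbf n$ with $\lambda\le1-M\delta^l$, since larger $\lambda$ occur only in $D\times\operatorname{int}Q$. By (5.1),
$$\rho(x,p)\ge\rho_*-c''\delta^l+\tfrac12\epsilon M|v|^2\delta^l,$$
with $c''$ independent of $M$. This exceeds $\rho_*$ if $M$ was chosen large. Thus all successors have finite rank. QED

**Theorem 5.3.** *Let $g$ be $(\eta,W)$-drained, $\bar p\notin\nabla g(C)$, and $0<\eta'\le\eta$. Then $g$ is a uniform limit of $(\eta',W\setminus\{\bar p\})$-drained functions $g'$ with $|\nabla g'-\nabla g|<2\eta$ on $C$.*

**Proof.** Put $\mathcal U':=\{(x,p):p\in W\setminus\{\bar p\},\ |p-\nabla g(x)|<2\eta\}$. We find a small perturbation $\tilde g$ satisfying the hypothesis of Theorem 4.2 for $(\eta',\mathcal U')$.

*Step 1: finitely many cells.* For $x\in C$ take a cell serving $(j,\nabla g(x),\nabla g(x))$, with successors of finite real rank. Choose a closed ball $Q'\subset\operatorname{int}Q$ about $\nabla g(x)$, and a disc $\Delta'\subset D$ about $x$. Make them so small that, with the same $F$, they form an $(\eta',\mathcal U')$-cell on which $H(j_z,q)$ is saddle for all $q\in Q'$. Small deformations of $\Delta'$, fixed near its boundary, sweep out a neighbourhood $O$ of $x$ with $\nabla g(O)\subset\operatorname{int}Q'$.

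Finitely many such sets $O$ cover $C$. Translate the corresponding cells slightly to make them disjoint. Then add finitely many cells of smaller real rank to cover their exit pairs, and continue. We obtain $(\eta,W)$-cells $(\Delta_i,F_i,Q_i)$, $1\le i\le m$, such that
$$(E_i\cap C)\times Q_i\subset\bigcup_{l>i}D_l\times\operatorname{int}Q_l .\tag{5.2}$$

As we proceed, enlarge each disc slightly to $\Delta_i^+$, with $D^2g$ still saddle on its tangent planes. Make each added disc coincide with its parent $\Delta_i^+$ on a small closed ball about the exit point it serves. By general position, make it miss all earlier discs outside that ball. Then any two of the discs are tangent wherever they meet. Thus $X:=\bigcup\Delta_i^+$ has a continuous field of tangent planes.

*Step 2: making the cells rich.* The tangent lines of $X$ form a set of dimension at most eleven in projective space. So there are independent vectors $e_1,\dots,e_4$ whose span contains none of them.

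For $z\in\Delta_i^+$ choose, smoothly, a quadratic form $B_i(z)$ whose kernel contains the tangent plane and whose matrix on $e_1,\dots,e_4$ is $\operatorname{diag}(1,1,-1,-1)$. Let $\chi_i$ equal $1$ on $\Delta_i$ and have support inside $\Delta_i^+$. In the respective tubular coordinates put
$$\tilde g:=g+M\sum_i\chi_i(z)\theta_w(y)B_i(z)(y,y).$$
As $w\to0$ we have $\tilde g\to g$ in $C^1$, and by (1.1),
$$D^2\tilde g=D^2g+2M\sum_i\chi_i\theta_wB_i+o(1).\tag{5.3}$$
For fixed large $M$ and all small $w$, every point of every $\Delta_i$ is therefore rich for $\tilde g$.

Moreover, $\tilde g\to g$ in $C^2$ on any disc which is tangent to $X$ wherever it meets $X$. In particular our cells remain cells for $\tilde g$. From now on, rank and goodness refer to $\tilde g$ and $(\eta',\mathcal U')$.

*Step 3: good pairs along the cells.* Put
$$d(x,q):=\operatorname{dist}(\bar p,[\nabla\tilde g(x),q]).$$
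We claim that each pair in $D_i\times\operatorname{int}Q_i$ has a neighbourhood in which all pairs with $d>0$ are good. We use downward induction on $i$. By (5.2) we may assume this holds near $E_i\times Q_i$.

Choose a compact convex $Q^-\subset\operatorname{int}Q_i$ whose interior contains $\nabla\tilde g(\Delta_i)$ and the slope of the given pair. In tubular coordinates $x=(z,y)$ over $\Delta_i$ put
$$\rho_0(x,q):=F_i(z)-K|y|^2-K\operatorname{dist}(q,Q^-).$$
For large $K$, the following hold on the compact set $\{\rho_0\ge0\}$:

- $x$ is rich, $q\in Q_i$, $\nabla g(x)\in Q_i$ and $\nabla\tilde g(x)\in\operatorname{int}Q^-$;
- $(F_i,\tilde g_q)$ is regular on the disc $y=\text{const}$ through $x$;
- pairs with $z\in\partial\Delta_i$ and $d>0$ are good.

We show that every pair with $\rho_0>0$ and $d>0$ is good. Take $d_0>0$ with $|\nabla\tilde g-\bar p|\ge2d_0$ on $C$. Take a smooth $\Lambda$ with $0\le\Lambda'\le1$, vanishing on $[\log d_0,\infty)$ and tending to $-\infty$ at $-\infty$. Put
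$$\rho:=\rho_0-\epsilon|q-\nabla\tilde g(x)|^2+\epsilon\Lambda(\log d).$$
This satisfies (5.1). If the assertion fails, then for all small $\epsilon$ the function $\rho$ attains a positive maximum over the pairs which are not good. Let it do so at $(x_0,q_0)$. Then $x_0\in C$, and $x_0$ lies over the interior of $\Delta_i$. We reach a contradiction from Lemma 5.2.

If $v:=q_0-\nabla\tilde g(x_0)$ is zero, case (a) applies. Suppose $v\ne0$ and put $\phi=\tilde g_{q_0}$. If the last term of $\rho(\cdot,q_0)$ is constant near $x_0$, regularity gives case (b).

Otherwise $d\le d_0$ and $|v|\ge d_0$, and $d$ is the distance from $\bar p$ to the line through $q_0$ and $\nabla\tilde g(x_0)$. Let $\omega(x)$ be the component orthogonal to $\bar p-q_0$ of the unit vector along $\nabla\phi(x)$. Then $d(x,q_0)\ge|\bar p-q_0|\,|\omega(x)|$, with equality at $x_0$. Substituting this bound for $d$ gives a smooth minorant $\hat\rho$ of $\rho(\cdot,q_0)$.

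Case (b) holds unless $d\hat\rho=\mu\,d\phi$ at $x_0$ for some $\mu$, so suppose this. At $x_0$ set $\hat\omega=\omega/|\omega|$ and $\beta=\epsilon\Lambda'/|\omega|$. With these frozen, put
$$G:=\rho_0(\cdot,q_0)-\epsilon|\nabla\phi|^2+\beta\langle\hat\omega,\omega\rangle .$$
Then $dG=\mu\,d\phi$ at $x_0$. On the subspace $V:=\{\xi\perp v:\langle\hat\omega,D\omega\,\xi\rangle=0\}$, which has codimension at most two,
$$D^2(\hat\rho-\mu\phi)(\xi,\xi)=D^2(G-\mu\phi)(\xi,\xi)+\beta\,|D\omega\,\xi|^2/|\omega| .\tag{5.4}$$
The first two derivatives of $\omega$ at $x_0$ are bounded independently of $\epsilon$.

If $\beta$ is at most a small constant $\beta_0$, regularity gives three positive directions for $D^2(G-\mu\phi)$. So (5.4) is positive somewhere on $V$.

If $\beta>\beta_0$, then $|\omega|\le\epsilon/\beta_0$, and the first term on the right of (5.4) is $O(\beta)|\xi|^2$. By richness, $V$ contains a unit vector $\xi$ with $D^2\tilde g(\xi,\xi)$ bounded below by a positive constant. Since $\xi\perp v$ and $|\omega|$ is small, $|D\omega\,\xi|$ is also bounded below. For small $\epsilon$ the last term of (5.4) dominates.

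Case (b) therefore always holds, and the claim is proved.

*Step 4: reaching the cells.* By Step 3 and Lemma 5.1(b), the exit states of each small cell $(\Delta',F,Q')$ from Step 1 have finite rank.

Let $x\in O\setminus X$. Deform $\Delta'$ to pass through $x$, keeping a collar of its boundary fixed and missing $X$ outside that collar. By Step 2 this is a cell for $\tilde g$ when $w$ is small, and so are its small deformations near $x$. By Lemma 2.4, all flat real states with $q\in\operatorname{int}Q'$ over any fixed compact subset of $O\setminus X$ have finite rank for small $w$.

Finally let $x\in O\cap X$. Take a very small flat disc in $O$ centred at $x$, almost tangent to $X$, and tilted so that its boundary misses $X$. By (5.3), $D^2\tilde g$ is saddle on this disc and its small translates when $w$ is small. With a positive nonconstant affine $F$ and a ball slightly smaller than $Q'$, these discs carry cells. Their exit states have finite rank by the preceding paragraph.

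By compactness of $C$, one small $w$ works everywhere. Now apply Theorem 4.2. QED

## 6. Conclusion and Open Problems

**Proof of Theorem 1.1.** Extend $f$ smoothly to $\mathbb R^n$. Let $W_0$ be the open $\epsilon/2$-neighbourhood of $\operatorname{conv}\nabla f(C)$. Choose $\eta_0>\operatorname{diam}W_0$ and put $\eta_i=2^{-i}\eta_0$. By Corollary 2.6, $g_0:=f$ is $(\eta_0,W_0)$-drained. Let $B_1,B_2,\dots$ be a base of open balls for $\mathbb R^n$.

Suppose $g_{i-1}$ is $(\eta_{i-1},W_{i-1})$-drained. Apply Theorem 3.3 with some $p_i\in B_i$, and then Theorem 5.3 with $\eta'=\eta_i$. By Lemma 2.1(c), the resulting function $g_i$ is $(\eta_i,W_i)$-drained, where $W_i$ is $W_{i-1}$ with a small closed ball about $p_i$ removed. On $C$,
$$|\nabla g_i-\nabla g_{i-1}|<3\eta_{i-1},$$
and $|g_i-g_{i-1}|$ is as small as we please.

By Lemma 2.1(c) again, we may take $g_i$ to be a generic polynomial of large degree $N$. It is then affine on no line, because lines depend on $2n-2$ parameters and each imposes $N-1$ linear conditions. By compactness, no function sufficiently close to $g_i$ uniformly on $C$ is affine on a segment in $C$ of length $1/i$.

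Choose the successive uniform changes so small that they respect all these tolerances and have sum less than $\epsilon$. Then $g_i$ and $\nabla g_i$ converge uniformly on $C$, and the limit $g$ satisfies (1) and (3). Its gradient range lies in every $\overline{W_i}$. It therefore misses a nonempty open subset of every $B_i$, which gives (2). QED

In these examples the rulings are replaced by continua containing no segment.

**Corollary 6.1.** *For the function $g$ just constructed, every $x\in\Omega$ is joined to $\partial\Omega$ by a continuum along which the tangent hyperplane of the graph is constant.*

**Proof.** Lemma 2.2 gives a continuum in $C$ joining $x$ to $\partial\Omega$, on which $g_i-\langle\nabla g_i(x),\cdot\rangle$ is constant and $|\nabla g_i-\nabla g_i(x)|<\eta_i$. Take a Hausdorff limit. QED

**Remark.** The bound $n\ge20$ comes from general position and Lemma 3.1, and we have not tried to optimise it. We do not claim that the gradient range has measure zero.

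**Open Problems.**

(i) Which is the first dimension in which Korobkov's theorem fails? It lies between $3$ and $20$.

(ii) In high dimensions, can the gradient range in Theorem 1.1 be made to have measure zero?

(iii) Does Theorem 1.1 hold if $D^2f$ is only assumed to have one eigenvalue of each sign? Can $\nabla g$ be made Hölder continuous?
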